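# The price of a delay margin in generalized Nash equilibrium seeking with node variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much an equilibrium seeking algorithm with node variables must slow down to tolerate delays that may never occur. We consider time-invariant algorithms, differentiable at rest, in which identical agents store boundedly many variables and read only the mean of their neighbors' variables. The lower bounds hold on regular graphs of sufficiently large diameter.

If such an algorithm tolerates a large constant delay $\bar\varphi$ in a Cournot-type game on a non-bipartite graph, its asymptotic time constant is $\Omega(\bar\varphi)$ even when there is no delay. Our main result concerns games coupled only through their constraints. There, under actual delays up to $\varphi$ with $1\ll\varphi\ll\bar\varphi$, the time constant is $\Omega(\sqrt{\varphi\bar\varphi})$.

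An algorithm with three auxiliary vectors per agent attains this geometric mean under constant link-dependent delays, for synchronous updates, interior equilibria and constraint matrices of full row rank. Without local constraints, it also does so under random activations, in mean square and up to a logarithmic factor.

## 1. Introduction

### 1.1 Motivation and literature overview

In large network games, an agent should be able to act on outdated information without keeping a separate record for every neighbor. Cenedese, Belgioioso, Grammatico and Cao [1] pursued both goals with AD-GENO, an asynchronous generalized Nash equilibrium (GNE) seeking algorithm whose auxiliary variables belong to the nodes. As in [2,3], its relaxation step is of order $1/\bar\varphi$, where $\bar\varphi$ bounds the delays. A cautious bound therefore slows the algorithm down even when communication is fast.

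Known remedies give up something else. The delay-free step sizes of Wu et al. [4] lead to an approximate solution. Hatanaka et al. [5] obtain exact distributed optimization under arbitrary constant delays, using scattering variables on every link. The compensation scheme in [6] requires known delays.

We ask how far the dependence on $\bar\varphi$ can be reduced for exact algorithms with node variables only. For the class defined in Section 3.2, on fixed regular graphs of large diameter, the answer depends on how the players are coupled.

- With coupled costs, on non-bipartite graphs, the linear slowdown of [1] is unavoidable (Theorem 1).
- With coupling through a constraint only, the optimal time constant on our test game is of order $\sqrt{\varphi\bar\varphi}$, where $\varphi$ bounds the constant delays that actually occur and $1\ll\varphi\ll\bar\varphi$ (Theorems 2 and 3).

To our knowledge, the lower bounds and the square-root upper bound are new. Oracle lower bounds such as [7,8] measure the cost of the delay that occurs, whereas we measure the cost of being prepared for a larger one. Delay margins and rates have been computed for particular algorithms, e.g., in [9]. The closest precedents of Theorem 1 are the divergence theorem for chaotic relaxation [10] and the bounds on the delay margin of unstable plants [11].

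Several ideas are borrowed. Linearizing a stationary algorithm to obtain a lower bound is as in [12], and treating the delay as a second complex variable is classical [13]. Lemma 2 is a finite-delay analogue, uniform in the coefficients, of the fact that the branches of a stable polynomial leave a boundary zero linearly [14]. Our algorithm uses a proportional-integral type of average estimator [15], and closes the loop with a small-gain argument as in [16].

### 1.2 Organization of the paper

Section 3 describes the games and the algorithms. Section 4 states the lower bounds, and Section 5 presents the matching algorithm. Section 6 concludes. The proofs are in the appendices.

## 2. Notation

### 2.1 Basic notation

We write $\mathrm{proj}_\Omega$ for the projection onto $\Omega$, $N_\Omega$ for its normal cone, and $[\cdot]_+$ for the componentwise positive part. The imaginary unit is $\mathrm i$. The transform of a sequence $v$ is $\sum_k v(k)\zeta^k$.

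### 2.2 Function-theoretic tools

We use Hurwitz's theorem, Hadamard's three-circles theorem, and the following two facts.

- *Bézout's theorem.* Two coprime bivariate polynomials of degree at most $s$ have at most $s^2$ common zeros.
- *Von Neumann's inequality* [17, Ch. 1]. If $\mathcal W$ is a Hilbert space contraction and $f$ is rational with no poles in $|v|\le1$, then $\|f(\mathcal W)\|\le\max_{|v|\le1}|f(v)|$.

## 3. Problem Formulation

### 3.1 Mathematical formulation

Each of $N\ge2$ agents chooses $x_i$ in a closed convex set $\Omega_i\subseteq\mathbb R^{n_i}$ to minimize $f_i(x_i,\boldsymbol x_{-i})$, subject to the $m$ constraints $\sum_iA_ix_i\le\sum_ib_i$. The game is *separable* if each $f_i$ depends on $x_i$ only.

**Standing Assumption 1.** The pseudo-gradient $\mathrm{col}(\nabla_{x_i}f_i)$ is $\alpha$-strongly monotone and $\ell$-Lipschitz, and some pair $(\boldsymbol x^*,\lambda^*)$ satisfies

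$$0\in\nabla_{x_i}f_i(\boldsymbol x^*)+A_i^\top\lambda^*+N_{\Omega_i}(x_i^*)\quad\forall i,\qquad 0\le\lambda^*\perp\sum_i(b_i-A_ix_i^*)\ge0. \tag{1}$$

Then $\boldsymbol x^*$ is the unique variational GNE.

The agents communicate over a connected undirected simple graph $\mathcal G$, with neighborhoods $\mathcal N_i$ and degrees $d_i$. Let $W_{ij}=1/d_i$ for $j\in\mathcal N_i$, and $W_{ij}=0$ otherwise. The link from $j$ to $i$ has a constant, unknown, integer delay $\varphi_{ij}\ge0$. For any variable $v$, define

$$\hat v_i(k)=\frac1{d_i}\sum_{j\in\mathcal N_i}v_j(k-\varphi_{ij}).$$

This mean can be kept in one accumulator, to which the neighbors add their increments.

The sets of active agents are i.i.d. over time, and each agent is active with probability $p>0$. This includes synchronous updates ($p=1$) and the uniform activation of one agent at a time ($p=1/N$).

### 3.2 Algorithms with node variables

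The lower bounds use two games on a regular graph. In both, $\Omega_i=[-1,1]$, and agent $i$ holds a private scalar $b_i$ near zero.

**Game $\Gamma_1$ (coupled costs).** The graph is non-bipartite, $w_{\min}$ is the least eigenvalue of $W$, and $1<\beta<1/|w_{\min}|$. There is no coupling constraint, and

$$f_i=\tfrac12x_i^2+\beta x_i[W\boldsymbol x]_i-b_ix_i.$$

This Cournot-type game is strongly monotone, with $\boldsymbol x^*=(I+\beta W)^{-1}\boldsymbol b$.

**Game $\Gamma_2$ (one shared resource).** Here $f_i=\frac12(x_i-1)^2$ and $\sum_ix_i\le\sum_ib_i$. Thus $x_i^*=\frac1N\sum_jb_j$.

**Definition 1.** A *node-variable algorithm of order $s$* for one of these games has states $\xi_i\in\mathbb R^s$ and strategies $x_i=H\xi_i$. Inactive agents keep their states, and active agents apply a common rule

$$\xi_i(k+1)=\Psi\big(\xi_i(k),\hat\xi_i(k),b_i\big). \tag{2}$$

There is a rest state $\xi^\circ=\Psi(\xi^\circ,\xi^\circ,0)$ with $H\xi^\circ=0$, and $\Psi$ is differentiable at $(\xi^\circ,\xi^\circ,0)$. The initial conditions are $\xi_i(k)=\xi^\circ$ for $k<0$ and $\xi_i(0)=\xi^\circ+Eb_i$, for a fixed vector $E$. □

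The rule may be tailored to the graph, to the game family, to $p$ and to any delay bounds. It need not be a gradient method. The definition excludes per-link variables, agent identifiers, time stamps and time-varying steps.

**Definition 2.** With the same delay $\varphi$ on all links, let $e_\varphi(k)$ be the derivative of $\mathbb E\boldsymbol x(k)-\boldsymbol x^*$ with respect to $\boldsymbol b$ at $\boldsymbol b=0$. The algorithm *tolerates* $\varphi$ if $e_\varphi(k)\to0$. Its *time constant up to delay $\varphi$* is

$$T(\varphi)=\inf\big\{T>0:\ e_{\varphi'}(k)=O(e^{-k/T})\text{ for every }\varphi'\le\varphi\big\}.\qquad\square$$

For a linear algorithm, tolerance means convergence of the mean to $\boldsymbol x^*$. In general, it follows from any local estimate $\mathbb E\|\boldsymbol x(k)-\boldsymbol x^*\|\le\delta_k\|\boldsymbol b\|$ with $\delta_k\to0$. It also follows from $\sum_k\mathbb E\|\boldsymbol x(k)-\boldsymbol x^*\|^2=O(\|\boldsymbol b\|^2)$.

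## 4. Lower Bounds for Algorithms with Node Variables

In this section, $\mathcal G$ is regular and $W$ has at least $s^2+s+1$ distinct eigenvalues. The latter holds whenever the diameter is at least $s^2+s$.

**Theorem 1.** There is $C=C(s,\mathcal G,\beta)$ such that every node-variable algorithm of order $s$ for $\Gamma_1$ that tolerates a delay $\bar\varphi\ge C$ satisfies

$$T(0)\ge\bar\varphi/C.$$

*Proof.* See Appendix A.2.

**Theorem 2.** There is $C=C(s,\mathcal G)$ such that every node-variable algorithm of order $s$ for $\Gamma_2$ that tolerates a delay $\bar\varphi$ satisfies

$$T(\varphi)\ge\sqrt{\varphi\bar\varphi}\,/\,C\qquad\text{whenever } C\le\varphi\le\bar\varphi/C.$$

*Proof.* See Appendix A.3.

Only the single uniform delay $\bar\varphi$ has to be tolerated. Both bounds therefore apply to algorithms in the class that are designed for all time-varying delays up to $\bar\varphi$.

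**Remark 1.** On $\Gamma_1$, AD-GENO with a common step $\tau$ and relaxation $\eta$ reduces to gradient play, which has order one. Let $\gamma=p\eta\tau=c/(\bar\varphi+1)$. Under a delay $\varphi\le\bar\varphi$, the modes of the mean error solve $z=1-\gamma(1+\beta wz^{-\varphi})$, with $w$ an eigenvalue of $W$.

A root with $|z|\ge1-\alpha\gamma/2$ would satisfy $z=1+O(\gamma)$, hence $z^{-\varphi}=1+O(c)$, hence $|z|\le1-\gamma(\alpha-O(c))$. This is impossible for small $c$, so $T(\bar\varphi)=O(\bar\varphi)$. Thus Theorem 1 is sharp, and the scaling $\eta\propto1/\bar\varphi$ of [1] is optimal in the class. □

**Remark 2.** To handle coupling constraints, AD-GENO keeps a copy of each neighbor's multiplier and uses it in the message to that neighbor. It is therefore outside Definition 1 on $\Gamma_2$. Theorem 2 concerns algorithms that dispense with these copies too, so that their entire memory is independent of the degree. □

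## 5. A Distributed Algorithm with a Square-Root Slowdown

In this section, the game is separable and $\mathcal G$ is any connected graph.

### 5.1 Algorithm design

Fix an anticipated delay $\varphi$, a margin $\bar\varphi\ge\varphi$, and $\eta\in(0,\frac12]$. Let $c>0$ be a sufficiently small constant, depending only on $\mathcal G$. Set

$$\nu=\eta p,\qquad T_0=\sqrt{(\varphi+\nu^{-1})(\bar\varphi+\nu^{-1})},\qquad\theta=\frac c{\nu T_0},\qquad\varepsilon=(1+\nu\varphi)\theta. \tag{3}$$

Then $\theta\le\varepsilon\le c$ and $\varepsilon\theta(1+\nu\bar\varphi)=c^2$. Finally, let $\gamma_i=\gamma/d_i$, with $0<\gamma\le\alpha/(\ell^2+\max_i\|A_i\|^2)$.

**Algorithm 1.**

*Input:* $x_i(0)\in\Omega_i$ and a common $\lambda^0\in\mathbb R^m$. For $k\le0$, set $\mu_i=y_i=\lambda^0$ and $z_i=0$.

*Reading:* each active agent $i$ reads $\hat\mu_i,\hat z_i,\hat y_i$.

*Update:*

$$\begin{aligned}
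\lambda_i&=[y_i]_+,\\
x_i^+&=\mathrm{proj}_{\Omega_i}\big(x_i-\gamma_i(\nabla f_i(x_i)+A_i^\top\lambda_i)\big),\\
a_i&=\lambda_i+\gamma_i(A_ix_i^+-b_i),\\
\mu_i^+&=\mu_i+\eta\,\big[\hat\mu_i-\mu_i+\varepsilon(a_i-\mu_i+z_i)\big],\\
z_i^+&=z_i+\eta\theta\,\big[\hat z_i-z_i+\varepsilon(a_i+\mu_i-z_i-2y_i)\big],\\
y_i^+&=y_i+\eta\,\big[\hat y_i-y_i+\varepsilon(\mu_i-z_i-y_i)\big].
\end{aligned}$$

*Writing:* agent $i$ stores the new values and broadcasts the increments of $\mu_i,z_i,y_i$.

The last three lines form a filter whose steady-state output $y_i$ is the degree-weighted average of the inputs $a_j$. Informally, long delays create resonances, and the slower relaxation of $z$ separates its resonances from those of $\mu$ and $y$. As a result, only the product $\varepsilon\theta$ has to be of order $1/\bar\varphi$.

### 5.2 Convergence

Below, $C$ and $\eta_0$ depend only on the game, the graph and $\gamma$. The rates are asymptotic in $k$.

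**Theorem 3.** Algorithm 1 has the following properties.

1. If $p=1$, then $\boldsymbol x(k)\to\boldsymbol x^*$ for all constant delays $\varphi_{ij}\le\bar\varphi$.
2. If, in addition, $\varphi_{ij}\le\varphi$, each $A_i$ has full row rank, and $x_i^*\in\operatorname{int}\Omega_i$ for all $i$, then $\|\boldsymbol x(k)-\boldsymbol x^*\|=O(e^{-k/(CT_0)})$.
3. For every $p$, on $\Gamma_2$ with $\lambda^0=1$, it is a node-variable algorithm of order four. It tolerates every delay up to $\bar\varphi$ and has $T(\varphi)\le CT_0$.

*Proof.* See Appendix B.

For fixed $p$ and $s\ge4$, part 3 matches Theorem 2 up to a constant factor. The next result controls the sample paths under random activations.

**Theorem 4.** Let $\Omega_i=\mathbb R^{n_i}$ and let each $A_i$ have full row rank. There is $\eta_0>0$ such that, for every $p$, every $\eta\le\eta_0$ and all constant delays $\varphi_{ij}\le\bar\varphi$, the strategies converge to $\boldsymbol x^*$ almost surely and in mean square. If $\varphi_{ij}\le\varphi$, then

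$$\mathbb E\|\boldsymbol x(k)-\boldsymbol x^*\|^2=O\big(e^{-k/(CT_0\log T_0)}\big).$$

*Proof.* See Appendix C.

## 6. Conclusion

For identical, time-invariant agents with boundedly many node variables, a margin against constant delays has an unavoidable price. On our test games, the optimal time constant is linear in the margin when the costs are coupled. It is the geometric mean of the margin and the actual delay when only a constraint is shared.

We have not proved the square-root upper bound for time-varying delays, nor pathwise convergence when random activations and local constraints occur together. Both questions are left open.

## Appendix A. Proofs of Section 4

### A.1 Preliminaries

Let all delays equal $t-1$. Differentiate (2) at $\boldsymbol b=0$ along an eigenvector of $W$ with eigenvalue $w$, and take expectations. Since the active set is independent of the past, the coefficient $\bar\xi$ of that eigenvector obeys

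$$\bar\xi(k+1)=\Psi_1\bar\xi(k)+w\Psi_2\bar\xi(k-t+1)+\Psi_3,$$

with $\bar\xi(0)=E$ and zero earlier values. Here $\Psi_1=(1-p)I+p\,\partial_1\Psi$, $\Psi_2=p\,\partial_2\Psi$ and $\Psi_3=p\,\partial_3\Psi$. Hence $(1-\zeta)\sum_kH\bar\xi(k)\zeta^k=P(\zeta,w\zeta^t)$, where

$$P(\zeta,v)=H(I-\zeta\Psi_1-v\Psi_2)^{-1}\big((1-\zeta)E+\zeta\Psi_3\big)=\frac{g(\zeta,v)}{h(\zeta,v)}.$$

We take $g,h$ coprime. They have degree at most $s$, and $h(0,0)\ne0$.

In both games $\boldsymbol x^*=K(W)\boldsymbol b$. For $\Gamma_1$, $K(w)=1/(1+\beta w)$. For $\Gamma_2$, $K(1)=1$ and $K(w)=0$ otherwise. Put $\bar t=\bar\varphi+1$. Two facts follow.

**(R)** If $T>T(t-1)$, then $P(\zeta,w\zeta^t)$ has no pole in $|\zeta|<e^{1/T}$, and equals $K(w)$ at $\zeta=1$.

**(S)** If $\bar\varphi$ is tolerated, then $h(\zeta,\zeta^{\bar t})$ has at most $s^2$ distinct zeros in $|\zeta|<1$. Indeed, $P(\zeta,\zeta^{\bar t})$ has no pole there, so each such zero gives a common zero of $g$ and $h$.

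Both proofs argue by contradiction, using a sequence of algorithms of order $s$ on the fixed graph. We suppress the sequence index and pass to subsequences freely. Write

$$\sigma=1-\zeta,\qquad u=1-v,\qquad h=\sum_{a,b}c_{ab}\sigma^au^b.$$

For positive sequences $r,\rho$, the *limit at $(r,\rho)$* is the nonzero polynomial

$$Q(S,U)=\lim\frac{\sum c_{ab}r^a\rho^bS^aU^b}{\max|c_{ab}|r^a\rho^b}.$$

**Lemma 1.** Let $T>T(0)$ and $T\to\infty$. Then $g(1,w)=K(w)h(1,w)$ for every eigenvalue $w$, and the limit $Q$ at $(1/T,1)$ satisfies $Q(0,\cdot)\not\equiv0$.

*Proof.* The first claim follows from (R).

The lines $v=w\zeta$ meet only at the origin, where $h\ne0$. So at least $s+1$ of them contain no common zero of $g$ and $h$, and we may take these lines to be fixed along the sequence. On them, (R) gives $h\ne0$ for $|\sigma|\le1/T$.

With $\sigma=S/T$, the normalized restrictions of $h$ converge to $Q(S,1-w)$. Since $\deg Q\le s$, one of these limits is not identically zero. By Hurwitz's theorem, it does not vanish at $S=0$. ∎

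### A.2 Proof of Theorem 1

If the theorem fails for $C=1,2,\dots$, the choice $T=\bar\varphi/\sqrt C$ gives $T>T(0)$, $T\to\infty$ and $T/\bar t\to0$.

By Lemma 1, $h(1,v)=(1+\beta v)g(1,v)$ at $s+2$ or more points, hence identically. So the limit $Q$ at $(1/T,1)$ satisfies $Q(0,1+1/\beta)=0$ and $Q(0,\cdot)\not\equiv0$.

Substitute $\zeta=e^{-z/\bar t}$. The normalized function $h(\zeta,\zeta^{\bar t})$ converges, locally uniformly in $z$, to $Q(0,1-e^{-z})$. This limit vanishes at $z=\log\beta+(2j+1)\pi\mathrm i$ for every integer $j$. Since $\log\beta>0$, Hurwitz's theorem eventually gives more than $s^2$ distinct zeros with $|\zeta|<1$, contradicting (S). ∎

### A.3 Proof of Theorem 2

If the theorem fails for $C=1,2,\dots$, the choice $T=\sqrt{\varphi\bar\varphi}/C^{1/4}$ gives

$$T>T(\varphi),\qquad\varphi\to\infty,\qquad T/\varphi\to\infty,\qquad\Lambda:=\tfrac17\log(\varphi\bar t/T^2)\to\infty.$$

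Let $h_M$ be the lowest nonzero homogeneous part of $h$ in $(\sigma,u)$, and let $M$ be its degree. We show that exactness forces $c_{0M}=0$, while speed and tolerance force $c_{0M}\ne0$.

**Step 1: consequences of exactness and speed.** By Lemma 1, $g(1,\cdot)$ has more than $s$ zeros, so $\sigma$ divides $g$. Also $g\not\equiv0$, because $K(1)=1$. Let $g_{M'}$ be its lowest homogeneous part.

Put $J=s^2+3s+1$ and $t_j=\lceil j\varphi/J\rceil$ for $j=1,\dots,J$. Since $\varphi\to\infty$ and $\varphi/T\to0$, the curves $v=\zeta^{t_j}$ are eventually disjoint over $0<|\sigma|\le1/T$. At most $s^2$ of them contain a common zero of $g,h$ there. At most $2s$ indices satisfy $h_M(1,t_j)\,g_{M'}(1,t_j)=0$. Retain $s+1$ of the remaining indices.

On a retained curve, $u=t_j\sigma+O(\sigma^2)$, and $P\to1$ as $\sigma\to0$. Thus $M'=M$ and $g_M(1,t_j)=h_M(1,t_j)$. It follows that $g_M=h_M$. Since $\sigma$ divides $g$,

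$$c_{0M}=0. \tag{4}$$

By (R), the restriction of $h$ to a retained curve has exactly $M$ zeros in $|\sigma|\le1/T$, counted with multiplicity. Let $Q$ be the limit at $(1/T,\varphi/T)$. The normalized restrictions converge to $Q(S,jS/J)$, and at least one of these limits is not identically zero. By Hurwitz's theorem, it vanishes at $S=0$ to order at most $M$. Therefore

$$\text{the limit at }(1/T,\varphi/T)\text{ contains a monomial of degree }M. \tag{5}$$

**Step 2: a consequence of tolerance.** Parametrize the scales by $\rho=e^{-Y}$ and $r=e^{-Y-Z}$. The monomial $(a,b)$ of $h$ then has logarithmic size

$$\log|c_{ab}|-aZ-(a+b)Y. \tag{6}$$

An *edge* is a segment of the $(Y,Z)$-plane on which two fixed, distinct monomials both maximize (6). It is *rising* if $Y$ and $Z$ increase strictly together along it. Set

$$Y_1=\log(T/\varphi),\qquad Z_1=\log T,\qquad\mathcal B=[0,Y_1+3\Lambda]\times[0,Z_1+3\Lambda].$$

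On $\mathcal B$ we have $r\bar t\ge e^\Lambda$.

**Lemma 2.** The rising edges contained in $\mathcal B$ have bounded length along the sequence.

*Proof.* Suppose that their lengths diverge. We may fix the two monomials, and hence the ratio

$$l=\frac{dY}{dY+dZ}=\frac{l_1}{l_2}\in(0,1),$$

written in lowest terms. At the midpoints, $r\to0$, $\rho\to0$ and $r\bar t\to\infty$. Let $Q$ be the limit there.

Consider a monomial whose value of $a+lb$ differs from that of the two maximizers. Its deficit in (6) is nonnegative and affine along the edge, with a fixed nonzero slope. The deficit at the midpoint therefore diverges.

Thus all monomials of $Q$ have the same $a+lb$, and there are at least two of them. So $Q$ is a monomial times a polynomial in $U^{l_2}/S^{l_1}$ with a nonzero root $\varkappa$. In particular, $Q$ vanishes when $U^{l_2}=\varkappa S^{l_1}\ne0$.

This equation has a solution with $S_0\in\{\mathrm i,-\mathrm i\}$ and $\operatorname{Re}U_0>0$. For $l_2\ge3$, this holds because the roots are equally spaced on a circle. For $l_2=2$, choose the sign so that $\varkappa S_0$ is not a negative real number.

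For each $n=1,\dots,s^2+1$, choose integers $j$ with $2\pi\mathrm ij/(r\bar t)\to nS_0$, and substitute

$$\zeta=\exp\big(-(\rho U+2\pi\mathrm ij)/\bar t\big).$$

Then $(1-\zeta)/r\to nS_0$ and $(1-\zeta^{\bar t})/\rho\to U$, locally uniformly in $U$. The normalized function $h(\zeta,\zeta^{\bar t})$ converges to $Q(nS_0,U)$, which is not identically zero and vanishes at $n^lU_0$.

Hurwitz's theorem gives a zero with $\operatorname{Re}U>0$, that is, with $|\zeta|<1$. Different values of $n$ give different zeros, contradicting (S). ∎

**Step 3: the contradiction.** By Lemma 1 and (4), $h$ has monomials with $a=0$, all of degree above $M$, and monomials of degree $M$, all with $a\ge1$. The following two functions are therefore finite.

- $Z_*(Y)$ is the least $Z$ at which a monomial with $a=0$ maximizes (6). For $Z>Z_*(Y)$, all maximizers have $a=0$.
- $Y_*(Z)$ is the least $Y$ at which a monomial of degree $M$ maximizes (6). For $Y>Y_*(Z)$, all maximizers have degree $M$.

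Each is a maximum of minima of affine functions. Its graph is thus a continuous chain of edges, whose number is bounded in terms of $s$. Lemma 1 and (5) give

$$Z_*(0)\le Z_1+O(1),\qquad Y_*(\log\varphi)\le Y_1+O(1).$$

Suppose that $Z_*(Y_1+3\Lambda)>Z_1+2\Lambda$ along a subsequence. Then the graph of $Z_*$ climbs from $Z_1+\Lambda$ to $Z_1+2\Lambda$ inside $\mathcal B$. One of its edges is rising and has diverging length, contrary to Lemma 2. Hence, eventually, $Z_*(Y_1+3\Lambda)\le Z_1+2\Lambda$.

The same argument on $[\log\varphi,Z_1+3\Lambda]$ gives $Y_*(Z_1+3\Lambda)\le Y_1+2\Lambda$.

At the corner $(Y_1+3\Lambda,Z_1+3\Lambda)$, every maximizer therefore has both $a=0$ and degree $M$. This contradicts (4). ∎

## Appendix B. Proof of Theorem 3

On collective filter variables we use the norm $\|v\|^2=\sum_id_i|v_i|^2$. In this norm $W$ is self-adjoint and $\|W\|=1$. The degree-weighted average $\Pi$ is the orthogonal projection onto the consensus vectors.

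### B.1 The averaging filter

The filter acts componentwise, so here we take $m=1$. Constants in $O(\cdot)$ depend only on $\mathcal G$. Discarding the notation of Appendix A, set

$$\sigma=\frac{\zeta^{-1}-1}\nu,\qquad\mathcal W=[W_{ij}\zeta^{\varphi_{ij}}],\qquad U=\frac{1+\sigma-\mathcal W}\varepsilon,\qquad S=\frac{(1-\theta)\sigma}{\varepsilon\theta}.$$

Replace each activation indicator by its mean $p$. From zero initial conditions, the transformed filter equations are

$$\mathbf M\begin{bmatrix}\mu\\z\\y\end{bmatrix}=\begin{bmatrix}a\\a\\0\end{bmatrix},\qquad\mathbf M=\begin{bmatrix}1+U&-1&0\\-1&1+U+S&2\\-1&1&1+U\end{bmatrix}. \tag{7}$$

The blocks commute, and the determinant is $D=S(1+U)^2+U^2(U+3)$. Solving gives $y=Pa$ with $P=SD^{-1}$.

**Lemma 3.** If $\varphi_{ij}\le\bar\varphi$, then $\|P\|\le1$ on $|\zeta|\le1$, and $P(1)=\Pi$. If $\varphi_{ij}\le\varphi$, then also $\|P\|=O(1)$ on $|\zeta|\le1+c\nu\theta$. In particular, $P$ has no poles in these discs.

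*Proof.* Since $P$ is rational, it suffices to prove the bounds for $\zeta\ne0,1$. Put $\omega=(1+U)^{-1}$, $q=1-\omega$ and $G=U(U+3)\omega^2$. Then

$$G=3q-2q^2,\qquad UG=1+U-3\omega+2\omega^2,\qquad D=(1+U)^2(S+UG).$$

*Scalar estimates.* Let $|\zeta|\le1$. Then $\|\mathcal W\|\le1$, because $W$ dominates $\mathcal W$ entrywise. Temporarily replace $\mathcal W$ by a scalar $v$ with $|v|\le1$. We have

$$\operatorname{Re}\sigma\ge-\tfrac14|\sigma|^2,\qquad\operatorname{Re}(1-v)\ge\tfrac12|1-v|^2,\qquad|\sigma|^2\le2|\varepsilon U|^2+2|1-v|^2.$$

Hence $\operatorname{Re}U\ge-\varepsilon|U|^2/2$. The same argument with $\sigma/\theta$ applies to $U+S$. For small $c$, it follows that

$$R:=|1+U|\ge\sqrt{1+|U|^2/2},\qquad|1+U+S|\ge1. \tag{8}$$

Moreover, $\operatorname{Re}q\ge(1-\varepsilon/2)|q|^2$, so

$$\operatorname{Re}G\ge\tfrac12|q|^2,\qquad|G|\le3|q|,\qquad1-|\omega|^2\ge\tfrac12|q|^2. \tag{9}$$

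*Unit disc, $|S|\ge22$.* We claim that

$$|S+UG|\ge6/R. \tag{10}$$

If $R\ge11$, then (8) gives $|S+UG|\ge1-5/R\ge6/R$. If $R<11$, then $|UG|\le16$, so $|S+UG|\ge6$. This proves the claim. Since also $|UG|\le3|U|^2/R$,

$$|S|\le|S+UG|\,(1+|U|^2/2)\le|D|.$$

This holds for all $|v|\le1$, so von Neumann's inequality gives $\|P\|\le1$.

*Perturbation near $\zeta=1$.* Let $\tau=1+\nu\sum_{i}\sum_{j\in\mathcal N_i}\varphi_{ij}/\sum_id_i$ and $\delta=\tau|\sigma|$. Each $\nu\varphi_{ij}|\sigma|$ is $O(\delta)$. For small $\delta$,

$$\varepsilon U=I-W+\sigma\big(I+\nu[W_{ij}\varphi_{ij}]\big)+O(\delta^2).$$

The simple eigenvalue $0$ of $I-W$ thus becomes $\tau\sigma(1+O(\delta))$, with spectral projection $\Pi_\zeta=\Pi+O(\delta)$. On $\ker\Pi_\zeta$, the real part of the quadratic form of $\varepsilon U$ is at least half the spectral gap of $W$. So $U^{-1}=O(\varepsilon)$ there.

On the range of $\Pi_\zeta$, the operators $U,\omega,q,G$ are scalars, and $P$ equals

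$$P_0=\frac{\omega^2}{1+\kappa G},\qquad\kappa=\frac US=\frac{\theta\tau}{1-\theta}\,(1+O(\delta)). \tag{11}$$

*Unit disc, $|S|\le22$.* Here $\delta\le44c^2$ by (3). The scalar $q=\varepsilon U/(\varepsilon U+\varepsilon)$ therefore satisfies $\delta\le4c|q|$. For small $c$, (9) and (11) give

$$\operatorname{Re}(\kappa G)\ge0,\qquad\text{hence}\qquad1-|P_0|^2\ge\tfrac12|q|^2. \tag{12}$$

On $\ker\Pi_\zeta$, $D=U^3(I+O(\varepsilon))$, so $P=O(\varepsilon^3|S|)$. In particular, $P\to\Pi$ as $\zeta\to1$.

Decompose the space into the range of $\Pi_\zeta$ and its orthogonal complement. Then $P$ is block triangular, with diagonal blocks $P_0$ and $P_1=O(\varepsilon^3)$. The orthogonal projection onto that range is $\Pi_\zeta+O(\delta)$, so the off-diagonal block $P_{01}$ is $O(\delta)=O(c|q|)$. For small $c$, (12) gives

$$\|P_{01}\|^2\le(1-|P_0|^2)(1-\|P_1\|^2).$$

This says that the triangular $2\times2$ matrix of block norms is a contraction. Thus $\|P\|\le1$.

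*The larger disc.* Let $\varphi_{ij}\le\varphi$ and $|\zeta|\le1+c\nu\theta$. Then $\|\mathcal W\|\le e^{c\varepsilon}$ and $|1+\nu\sigma|\ge1-c\nu\theta$. The latter implies $|1+\varepsilon+\sigma|\ge1+\varepsilon-c\theta$. Hence $\|\omega\|\le2$, and

$$\varepsilon(S+UG)=\sigma/\theta+I-\mathcal W+O(\varepsilon). \tag{13}$$

If $|\sigma|\ge6\theta$, then (13) gives $\|S(S+UG)^{-1}\|\le2$, so $\|P\|\le8$.

If $|\sigma|\le6\theta$, then $\delta\le6\varepsilon$ and $\kappa=O(\varepsilon)$, so $P_0=O(1)$. Also $\operatorname{Re}\sigma/\theta\ge-O(c)$. By the spectral gap, (13) has an inverse of norm $O(1)$ on $\ker\Pi_\zeta$. Since $\varepsilon|S|\le6$, we get $P=O(1)$ there too. ∎

### B.2 The local update

Define $x_i^+$ and $a_i$ at every time, whether or not agent $i$ is active. Put

$$a_i^*=\lambda^*+\gamma_i(A_ix_i^*-b_i),\qquad y^*=\Pi a^*.$$

By (1), $[y_i^*]_+=\lambda^*$. A tilde denotes the deviation from the starred value, so $|\tilde\lambda_i|\le|\tilde y_i|$.

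Firm nonexpansiveness of the projection and Standing Assumption 1 give

$$|\tilde x_i^+|^2\le(1-2\alpha\gamma_i+\ell^2\gamma_i^2)|\tilde x_i|^2-2\gamma_i\langle A_i\tilde x_i^+,\tilde\lambda_i\rangle.$$

Adding $|\tilde a_i|^2=|\tilde\lambda_i+\gamma_iA_i\tilde x_i^+|^2$ cancels the cross term. Define $V(\tilde{\boldsymbol x})=\sum_id_i(1-\gamma_i^2\|A_i\|^2)|\tilde x_i|^2$. By the choice of $\gamma$, $V$ is positive definite and

$$V(\tilde{\boldsymbol x}^+)-V(\tilde{\boldsymbol x})+\alpha\gamma\sum_i|\tilde x_i|^2+\|\tilde a\|^2\le\|\tilde y\|^2. \tag{14}$$

Suppose that each $A_i$ has full row rank and that $x_i^+,x_i^*$ are interior. The $x$-update then bounds $|\tilde\lambda_i|$, and hence $|\tilde a_i|$, by a constant times $|\tilde x_i|+|\tilde x_i^+|$. Adding a small multiple of the squared bound to (14) gives

$$V'(\tilde{\boldsymbol x}^+)-(1-\chi)V'(\tilde{\boldsymbol x})+(1+\chi)\|\tilde a\|^2\le\|\tilde y\|^2. \tag{15}$$

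Here $V'$ is a positive multiple of $V$, and $\chi>0$ depends only on the game, the graph and $\gamma$.

For $\rho\ge1$, write $\|v\|_\rho^2=\sum_{k=0}^K\rho^{2k}\,\mathbb E\|v(k)\|^2$. Below, "const" denotes a quantity independent of $K$.

**Lemma 4.** Suppose that (15) holds from some deterministic time on, that $1-\rho^{-2}\le p\chi/2$, and that $\|\tilde y\|_\rho\le L\|\tilde a\|_\rho+\mathrm{const}$ with $L^2<1+\chi$. Then $\sum_k\rho^{2k}\,\mathbb E\|\tilde{\boldsymbol x}(k)\|^2<\infty$.

*Proof.* The conditional mean increment of $V'(\tilde{\boldsymbol x}(k))$ is $p\big(V'(\tilde{\boldsymbol x}^+)-V'(\tilde{\boldsymbol x})\big)$. Multiplying (15) by $\rho^{2k}$ and summing gives

$$\frac\chi2\sum_{k\le K}\rho^{2k}\,\mathbb EV'(\tilde{\boldsymbol x}(k))\le\|\tilde y\|_\rho^2-(1+\chi)\|\tilde a\|_\rho^2+\mathrm{const}.$$

The right side is bounded above because $L^2<1+\chi$. ∎

### B.3 Closing the loop

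Let $p=1$. The initial filter state is a steady state for the input $a_i=\lambda^0$, and $P(1)=\Pi$. So $\tilde y$ is the response of $P$ to $\tilde a$, extended by the constant $\lambda^0-a^*$ on $k<0$.

Since $P$ is rational, the responses on $k\ge0$ to finitely supported past inputs form a finite-dimensional space. This space is closed under pointwise limits, and $P$ is stable, so it contains the response to the constant past input. We may therefore replace that input by a finitely supported one.

Causality, Parseval's identity and Lemma 3 now give $\|\tilde y\|_1^2\le\|\tilde a\|_1^2+\mathrm{const}$. Summing (14) yields $\sum_k\|\tilde{\boldsymbol x}(k)\|^2<\infty$, which proves part 1.

In part 2, the strategies are eventually interior by part 1, so (15) eventually holds. Let $\rho=(1+c\nu\theta)^\vartheta$ with $\vartheta\in(0,1)$. Lemma 3 and the three-circles theorem give $\|P\|\le e^{O(\vartheta)}$ on $|\zeta|=\rho$. For a small constant $\vartheta$, Lemma 4 applies. Since $1/\log\rho=O(T_0)$, part 2 follows.

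For part 3, the rest state is $(x,\mu,z,y)=(0,1,0,1)$, and both projections are inactive near it. The linearized mean dynamics consist of the filter (7), the local update without projections, and $\boldsymbol x(k+1)=(1-p)\boldsymbol x(k)+p\boldsymbol x^+$. Thus (15) holds at all times. By convexity, the increment of $V'$ is at most $p(V'(\tilde{\boldsymbol x}^+)-V'(\tilde{\boldsymbol x}))$, which is all that Lemma 4 needs. Apply it with $\rho=1$ for delays up to $\bar\varphi$, and with the preceding $\rho$ for delays up to $\varphi$. ∎

## Appendix C. Proof of Theorem 4

The filter has a steady state for the input $a^*$. It is given by $y=y^*$, $(I-W)z=\varepsilon(a^*-y^*)$ and $\mu=z+y^*$. Let $\xi$ be the deviation of $(\mu,z,y)$ from this state.

Let $\Delta_i$ collect the three square brackets in the filter update, and put

$$n_i=\big(p^{-1}\mathbf 1_{\{i\text{ active}\}}-1\big)\Delta_i.$$

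This is a martingale difference sequence, with $\|n\|_\rho\le p^{-1/2}\|\Delta\|_\rho$. The exact filter equations are

$$\varepsilon\mathbf M\xi=n+\varepsilon\,\mathrm{col}(\tilde a,\tilde a,0),\qquad\Delta=\mathrm{diag}(\sigma,\sigma/\theta,\sigma)\,\xi-n. \tag{16}$$

The initial conditions amount to finitely many deterministic values of $n$ at negative times.

Denote the transfer matrices from $n$ to $\tilde y$, from $n$ to $\Delta$, and from $\tilde a$ to $\Delta$ by $H_{yn}$, $H_{\Delta n}$ and $H_{\Delta a}$. We claim that, on the unit circle,

$$\|H_{yn}\|_{L^2}^2=O(\nu/\varepsilon),\qquad\|H_{\Delta n}\|_{L^2}^2=O(\nu),\qquad\|H_{\Delta a}\|_{L^\infty}^2=O(\varepsilon). \tag{17}$$

*The uncoupled filters.* Let $\mathcal R=(1+\varepsilon+\sigma-\mathcal W)^{-1}$. Its response to a unit impulse starts with norm $\nu$ and then obeys $v^+=(1-\nu-\nu\varepsilon)v+\nu\hat v$. Thus

$$\|v^+\|^2\le(1-\nu-\nu\varepsilon)\|v\|^2+\nu\|\hat v\|^2-\tfrac\nu4\|v-\hat v\|^2.$$

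Jensen's inequality gives $\sum_{k\le K}\|\hat v\|^2\le\sum_{k\le K}\|v\|^2$. Summing over time, we obtain

$$\|\mathcal R\|_{L^2}^2=O(\nu/\varepsilon),\qquad\|(I-\mathcal W)\mathcal R\|_{L^2}^2=O(\nu).$$

Also $|1+\varepsilon+\sigma|^2\ge(1+\varepsilon)^2+|\sigma|^2/4$. Hence $\|\mathcal R\|\le1/\varepsilon$ and $(I-\mathcal W)\mathcal R=I-(\varepsilon+\sigma)\mathcal R=O(\varepsilon^{-1/2})$. The same bounds hold for $\mathcal R'$, defined with $\sigma/\theta$ in place of $\sigma$.

*The arc $|S|\ge22$.* With a scalar $v$ in place of $\mathcal W$, the matrix $\mathbf M\,\mathrm{diag}(\mathbf M)^{-1}$ has entries bounded by $2$, by (8). Its determinant is $(S+UG)/(1+U+S)$, which has modulus at least $1/2$ by (10). Von Neumann's inequality, applied entrywise to the inverse, gives

$$(\varepsilon\mathbf M)^{-1}=\mathrm{diag}(\mathcal R,\mathcal R',\mathcal R)\,\mathbf B,\qquad\mathbf B=O(1).$$

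Since $\Delta=(\mathcal W-I)\xi+O(\varepsilon\|\xi\|+\varepsilon\|\tilde a\|)$, this arc satisfies (17).

*The arc $|S|\le22$.* Its length element is $O(\nu\varepsilon\theta)\,d|S|$. On $\ker\Pi_\zeta$, $(\varepsilon\mathbf M)^{-1}=O(1)$. On the range of $\Pi_\zeta$, the cofactors of $\mathbf M$ are $O(R^2)$, and (12) gives $|D|=|S|R^2|1+\kappa G|\ge|S|R^2$. Hence $\mathbf M^{-1}=O(1/|S|)$, and (16) gives $H_{\Delta n}=O(1)$ and $H_{\Delta a}=O(\varepsilon)$.

The cofactors that determine $\tilde y$ are $U+S$, $-U$ and $U(2+U)+S(1+U)$. On the range of $\Pi_\zeta$, each is $O(R|S|(1+|\kappa|))$. The bound $\operatorname{Re}U\ge-\varepsilon|U|^2/2$ gives $|U+3|\ge R/2$. Together with (12), this yields

$$R\,|1+\kappa G|\ge\max\{1,|\kappa|^2|S|/2\}.$$

By (11), $|\kappa|$ is comparable to $\theta\tau$. The contribution of this arc to $\|H_{yn}\|_{L^2}^2$ is therefore

$$O\Big(\frac{\nu\theta}\varepsilon\Big)\Big(1+\int_0^{22}\frac{(1+\theta\tau)^2}{(1+\theta^2\tau^2r)^2}\,dr\Big)=O\Big(\frac\nu\varepsilon\Big).$$

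This proves (17).

*Small gain.* The three transfer matrices are causal and rational. Since $D^{-1}=P/S$, their only possible pole in the discs of Lemma 3 is $\zeta=1$, and (17) excludes it. Parseval's identity and the orthogonality of martingale differences give

$$\begin{aligned}
\|\Delta\|_1&\le O(\sqrt\varepsilon)\,\|\tilde a\|_1+O(\sqrt\nu)\,\|n\|_1+\mathrm{const},\\
\|\tilde y\|_1&\le\|\tilde a\|_1+O\big(\sqrt{\nu/\varepsilon}\big)\,\|n\|_1+\mathrm{const}.
\end{aligned}$$

Recall that $\|n\|_1\le p^{-1/2}\|\Delta\|_1$ and $\nu/p=\eta$. For small $\eta$, these inequalities imply

$$\|\tilde y\|_1\le\big(1+O(\sqrt\eta)\big)\|\tilde a\|_1+\mathrm{const}.$$

Since $\Omega_i=\mathbb R^{n_i}$, (15) holds at all times. Choose $\eta_0$ so that the squared gain is at most $1+\chi/2$. Lemma 4 gives $\sum_k\mathbb E\|\tilde{\boldsymbol x}(k)\|^2<\infty$, and hence almost sure and mean-square convergence.

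Finally, let $\varphi_{ij}\le\varphi$. On $|\zeta|=1+c\nu\theta$ we have $|S|\ge1/4$, so $D^{-1}=O(1)$ by Lemma 3. All four transfer matrices are therefore bounded there by a fixed power of $T_0$, as are $1/\nu$ and $1/\varepsilon$.

Their $L^2$ and $L^\infty$ norms on circles are log-convex in the logarithm of the radius. Take $\rho=(1+c\nu\theta)^{\vartheta}$ with $\vartheta=c'/\log T_0$. On $|\zeta|=\rho$, the bound $\|P\|\le1$ and the bounds (17) grow by at most a factor $e^{O(c')}$. For a small constant $c'$, the same small-gain argument and Lemma 4 apply with this $\rho$. Since $1/\log\rho=O(T_0\log T_0)$, the stated rate follows. ∎
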